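# Exact Non-Adiabatic Gradients and a Sharp Time Bound for Holomorphic Equilibrium Propagation with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Holomorphic equilibrium propagation (hEP) obtains exact loss gradients from teaching signals of finite amplitude, provided that the signal varies infinitely slowly. We determine how far this requirement can be relaxed in networks whose memory fades at an exponential rate $\lambda$ under all complex teaching signals up to a given amplitude. First, we construct a teaching pulse for which the gradient is exactly proportional to the time integral of the imaginary part of the local learning signal. The pulse is a half circle, traversed at arbitrary speed, between two infinite real tails. Second, a truncated pulse reaches error $\varepsilon$ in time $(2+\frac1{G-1})\lambda^{-1}\log(G/\varepsilon)$, where $G>1$ is any prescribed amplification of readout noise. In the worst case, sinusoidal teaching needs time of order at least $\varepsilon^{-1/2}$, and the $N$-point estimator at fixed amplitude needs at least $\log^2(1/\varepsilon)$. Finally, we prove that the constant 2 is optimal over this class of networks when the initial relaxation is counted. Every deterministic protocol that observes only the local signal and has bounded noise gain has worst-case error at least $c\,e^{-\lambda T/2}$ after time $T$, even if it is adaptive and nonlinear.

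## 1 Introduction

Equilibrium propagation (EP) [1] lets a physical network compute its own loss gradient. A teaching signal nudges the output, and each synapse measures how a local quantity responds. The measurement is exact for an infinitesimal nudge, which noise would hide in practice. Laborieux and Zenke [2] resolved this conflict for holomorphic networks. They move the nudge around a circle in the complex plane and recover the gradient from Cauchy's formula at finite amplitude.

The cost is time. Cauchy's formula uses the equilibrium at every point of the circle, so the signal must be adiabatic. At finite frequency a bias remains, however many periods are averaged [2, Fig. 3a]. Visiting $N$ points of the circle instead takes $N$ relaxations, and $N$ must grow with the required accuracy. This raises the question of how much time a finite-amplitude gradient really takes.

In this article we answer the question for networks with exponentially fading memory. We call $\lambda^{-1}\log(1/\varepsilon)$ one *settling time* at accuracy $\varepsilon$. Our contributions are as follows.

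- We give a teaching pulse with infinite real tails that yields the exact gradient at any pulse width, without modifying the network (Theorem 1). If we assume only stable equilibria instead of fading memory, the same holds above a finite width.
- We show that $2+\frac1{G-1}+o(1)$ settling times suffice at noise gain $G$ (Theorem 2).
- We prove that, as $\varepsilon\to0$, every deterministic local protocol with a fixed noise gain needs more than two settling times in the worst case, including the initial relaxation (Theorem 3).
- We show that sinusoidal teaching and the fixed-amplitude $N$-point estimator both need an unbounded number of settling times as $\varepsilon\to0$ (Proposition 1).

## 2 Background and previous work

**Holomorphic EP.** Fix one real parameter $\theta$. The total energy $F(\theta,\mathbf s,\beta)=E(\theta,\mathbf s)+\beta\ell(\theta,\mathbf s)$ is holomorphic on a conjugation-invariant open set and commutes with complex conjugation. A teaching signal $\beta(t)$ drives the state, and the synapse observes the *local signal* $q$:

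$$\dot{\mathbf s}=-\partial_{\mathbf s}F(\theta,\mathbf s,\beta(t)),\qquad q(t)=\partial_\theta F(\theta,\mathbf s(t),\beta(t)).\tag{1}$$

For a weight in a Hopfield network, $q=-\sigma(s_i)\sigma(s_j)$. Our first assumption is the one used in [2].

**(A1)** There is a branch of equilibria $b\mapsto\mathbf s^*_b$, holomorphic near the closed disc $|b|\le r$. The free equilibrium $\mathbf s_0^*$ is real and has an invertible Hessian.

By local uniqueness and the identity theorem, the branch commutes with conjugation. By [1] and [2, Lemma 1], the gradient of $\mathcal L=\ell(\theta,\mathbf s^*_0)$ is

$$g:=\frac{d\mathcal L}{d\theta}=\frac{d}{db}\Big|_{b=0}\partial_\theta F(\theta,\mathbf s^*_b,b).\tag{2}$$

**Fading memory.** To measure time we need a relaxation rate. We use an exponential form of fading memory, a notion studied in [3].

**(A2)** There is a set $D$ of states containing $\mathbf s_b^*$ for all $|b|\le r$, with the following property. For every measurable signal with $|\beta|\le r$, solutions started in $D$ exist for all $t\ge0$ and remain in $D$. Any two of them with the same signal satisfy $|q_1(t)-q_2(t)|\le Me^{-\lambda t}$.

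We write $\mathcal N(r,\lambda,M)$ for the class of networks, each with its set $D$, that satisfy (A1) and (A2).

Every network with a positive definite Hessian at $\mathbf s_0^*$ belongs to such a class. To see this, take $\lambda>0$ below the smallest eigenvalue. For small $\rho$ and $r$ we have $\operatorname{Re}\partial^2_{\mathbf s}F\succeq\lambda I$ on the complex ball $D$ of radius $\rho$ about $\mathbf s_0^*$. This matrix is the Hermitian part of the Hessian, so trajectories in $D$ contract at rate $\lambda$. The ball is invariant once $r\|\partial_{\mathbf s}\ell(\theta,\mathbf s_0^*)\|<\lambda\rho$.

**Previous work.** Oscillating teaching signals go back to Baldi and Pineda [4]. The extension of hEP to asymmetric weights [5] keeps the adiabatic assumption. Frequency propagation [6] and lock-in EP [7] use real probes that are both small and slow. Finite-difference estimators and their errors are studied in [8, 9]. Litman [10] obtains exactness at a finite real nudge, but for a free-energy objective in place of $\mathcal L$. In the general framework of Bösch et al. [11], the finite-amplitude constructions concern linear systems. We know of no earlier lower bound that covers all complex teaching signals.

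Our construction borrows an idea from wave physics. Potentials that are analytic in a half-plane do not reflect [12], and Longhi and Della Valle [13] showed that perturbations analytic in a half-plane of complex time can be transitionless at any strength. We apply their device of shifting time into the complex plane to nonlinear relaxation. Reading a derivative from an imaginary part is familiar from the complex-step method [14], which requires an infinitesimal step.

## 3 Theoretical results

The main idea is to apply Cauchy's formula in the time variable instead of in $\beta$. If the teaching signal is holomorphic in time, then so is the response, however far it lags behind equilibrium.

**A pulse that is exact at any speed.** For a width $\tau>0$, define

$$\beta_\tau(z)=\frac r\tau\left(\sqrt{z^2-\tau^2}-z\right)=-\frac{r\tau}{2z}+O(|z|^{-3}).\tag{3}$$

This inverse Joukowski map sends $\mathbb C\setminus[-\tau,\tau]$ onto the punctured disc $0<|b|<r$. For real times we take boundary values from above. The signal first rises along the real axis from $0$ to $r$. It then follows the half circle $\beta_\tau(-\tau\cos\varphi)=re^{i\varphi}$, $0\le\varphi\le\pi$, and returns along the real axis from $-r$ to $0$.

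For $L\ge0$ and complex $z$, start the network at $\mathbf s^*_{\beta_\tau(z-L)}$ and drive it with $u\mapsto\beta_\tau(z-L+u)$ for $0\le u\le L$. Let $Q_L(z)$ be the final value of the local signal, and let $q_0$ be its value at the free equilibrium.

**Lemma 1 (The gradient is a residue).** *Assume (A1), and assume that these runs exist, as they do under (A2). Then $Q_L$ is continuous on the closed upper half-plane. Outside the slit $[-\tau,\tau+L]$ it is holomorphic and commutes with conjugation. Moreover,*

$$Q_L(z)=q_0-\frac{r\tau g}{2z}+O(|z|^{-2})\qquad(z\to\infty).\tag{4}$$

*Proof.* For $z$ outside the slit, the segment $[z-L,z]$ avoids $[-\tau,\tau]$. The initial state and the driving signal therefore depend holomorphically on $z$ and commute with conjugation. The solution of (1) inherits both properties. Continuity follows in the same way from the continuity of $\beta_\tau$ on the closed upper half-plane.

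Let $z\to\infty$ with $L$ fixed, and put $b=\beta_\tau(z)$. The driving signal is uniformly within $O(|z|^{-2})$ of the constant $b$, and the initial state is within $O(|z|^{-2})$ of $\mathbf s^*_b$. Grönwall's inequality gives $Q_L(z)=\partial_\theta F(\theta,\mathbf s_b^*,b)+O(|z|^{-2})$. Now apply (2) and (3). ∎

The response of a network that was at equilibrium in the remote past is $q(t)=\lim_{L\to\infty}Q_L(t)$.

**Theorem 1 (Exact gradient without the adiabatic limit).** *Assume (A1) and one of the following.*

*(a) Assumption (A2) holds, and $\tau>0$ is arbitrary.*

*(b) For every $|b|\le r$, all eigenvalues of the Hessian at $\mathbf s_b^*$ have positive real part, and $\tau$ exceeds a finite threshold depending on the network.*

*Then the response $q$ exists, $\operatorname{Im}q$ is integrable, and*

$$\frac{d\mathcal L}{d\theta}=\frac{2}{\pi r\tau}\int_{-\infty}^{\infty}\operatorname{Im}q(t)\,dt.\tag{5}$$

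*Proof.* We prove (a) here and (b) in Appendix A.2. If $L'\ge L$, the run defining $Q_{L'}(t)$ is in $D$ at time $t-L$. Hence

$$|Q_{L'}(t)-Q_L(t)|\le Me^{-\lambda L}.\tag{6}$$

So $q$ exists and $|q-Q_L|\le Me^{-\lambda L}$. The value $Q_L(t)$ is real for $t\le-\tau$ and for $t\ge\tau+L$. It follows that $\operatorname{Im}q(t)=0$ for $t\le-\tau$, and that $|\operatorname{Im}q(t)|\le Me^{-\lambda(t-\tau)}$ for $t\ge\tau$.

Integrate $Q_L-q_0$ around a large upper half-disc. By (4), the arc contributes $-i\pi r\tau g/2$ in the limit. Taking imaginary parts gives

$$\int_{-\tau}^{\tau+L}\operatorname{Im}Q_L(t)\,dt=\frac{\pi r\tau g}{2}.$$

Replacing $Q_L$ by $q$ changes the integral by at most $(2\tau+L)Me^{-\lambda L}$. Let $L\to\infty$. ∎

In a Hopfield network, (5) is the learning rule $\Delta w_{ij}\propto\int\operatorname{Im}[\sigma(s_i)\sigma(s_j)]\,dt$. One pulse serves all synapses. They need neither a phase reference nor a stored free state.

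**Estimating the gradient in finite time.** Shrinking the nudge removes nonlinear bias but amplifies noise, so a fair comparison must track both. A *record* with noise level $\nu$ is any measurable function $\tilde q$ with $\sup|\tilde q-q|\le\nu$.

**Definition.** A *protocol* of duration $T$ is a deterministic rule that chooses a measurable signal $|\beta(t)|\le r$, possibly depending on the record so far, and computes an estimate $\hat g$ from the full record. It has *bias* $\varepsilon$ and *noise gain* $G$ if

$$|\hat g-g|\le\frac{M\varepsilon+G\nu}{r}\tag{7}$$

for every network in $\mathcal N(r,\lambda,M)$, every initial state in $D$, every $\nu\ge0$, and every record with noise level $\nu$.

The Fourier estimator of [2] at amplitude $\rho$ has gain $r/\rho$. For a fixed signal, a linear readout $\operatorname{Re}\int w\tilde q\,dt$ has gain $r\|w\|_1\le r\sqrt T\|w\|_2$. Bounded gain therefore includes all linear readouts whose variance under white measurement noise is $O(1/T)$.

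**Theorem 2 (Truncated pulse).** *Let $G>1$ and $T>0$, and set $\tau=\frac{T}{2(2G-1)}$ and $L=\frac{(G-1)T}{2G-1}$. Apply $\beta_\tau$ on the interval $[-\tau-L,\tau+L]$, which has length $T$, and put*

$$\hat g=\frac{G}{\pi r}\operatorname{Re}\int_0^\pi\tilde q\left(\tfrac L2-G\tau\cos\varphi\right)e^{-i\varphi}\,d\varphi.\tag{8}$$

*On $\mathcal N(r,\lambda,M)$, this protocol has noise gain $G$ and bias*

$$\varepsilon=G\exp\left(-\frac{G-1}{2G-1}\,\lambda T\right).$$

*Proof.* We have $G\tau=\tau+L/2$. Thus $z(\zeta)=\frac L2-\frac{G\tau}2(\zeta+\zeta^{-1})$ maps the punctured unit disc onto the complement of the slit, and its upper half onto the upper half-plane. By Lemma 1, $f(\zeta)=Q_L(z(\zeta))$ extends holomorphically to the unit disc, has real Taylor coefficients, and satisfies $f'(0)=rg/G$. For $0<\rho<1$, Cauchy's formula and conjugate symmetry give

$$\rho f'(0)=\frac1\pi\operatorname{Re}\int_0^\pi f(\rho e^{i\varphi})e^{-i\varphi}\,d\varphi.$$

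Letting $\rho\to1$ shows that (8) equals $g$ when $\tilde q$ is replaced by $Q_L$.

Every time $t$ used in (8) lies in $[-\tau,\tau+L]$. The actual run has therefore started by time $t-L$, and is in $D$ at that time. By (A2), $|\tilde q(t)-Q_L(t)|\le Me^{-\lambda L}+\nu$. Substituting this into (8) proves (7). ∎

**Two settling times are necessary.** The protocol spends time $L$ before the half circle and time $L$ after it. One might hope to overlap the two waits by using another waveform, feedback from the synapse, or a nonlinear readout. The next theorem rules this out.

**Theorem 3 (Lower bound).** *For every $G\ge1$ there are $c_G,\delta_G>0$, depending only on $G$, such that every protocol of duration $T$ with noise gain $G$ on $\mathcal N(r,\lambda,M)$ has bias*

$$\varepsilon\ge c_G\exp\left(-\frac{1-\delta_G}{2}\,\lambda T\right).$$

*This holds even if (7) is required only for runs that start at $\mathbf s=0$.*

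Let $T_G(\varepsilon)$ be the infimum of the durations that achieve bias $\varepsilon$ with gain $G>1$. Theorems 2 and 3 give

$$2<\liminf_{\varepsilon\to0}\frac{\lambda T_G(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\lambda T_G(\varepsilon)}{\log(1/\varepsilon)}\le2+\frac1{G-1}.\tag{9}$$

Thus 2 is the exact infimum over finite gains, and no finite gain attains it.

The factor 2 is a cost of noise robustness. Start from a real state in $D$ and apply a constant nudge $b$. The difference $q(T)-\partial_\theta F(\theta,\mathbf s_b^*,b)$ is holomorphic in $b$ and bounded by $Me^{-\lambda T}$. By Cauchy's estimate, an infinitesimal imaginary nudge has error at most $(M/r)e^{-\lambda T}$. It needs only one settling time, but its gain is infinite.

The proof of Theorem 3 constructs, for any signal, a network that has a nonzero gradient but barely responds. For a signal on $[-1,1]$, write $(k*\beta)(t)=\int_0^1k(u)\beta(t-u)\,du$. A *test* is a functional

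$$\Phi_t[\beta]=P\big((k_1*\beta)(t),\dots,(k_d*\beta)(t)\big),$$

where $P$ is a real polynomial, the filters $k_j\in C_c^\infty(0,1)$ are real, and

$$\sum_j\partial_jP(0)\int k_j=1.\tag{10}$$

Condition (10) says that the response to a constant nudge has slope one at zero.

**Lemma 2 (Every signal is almost invisible to some test).** *For every measurable $\beta:[-1,1]\to\mathbb C$ with $|\beta|\le1$ and every $\eta>0$, there is a test with $\sup_{0\le t\le1}|\Phi_t[\beta]|<\eta$.*

Informally, Cauchy's formula needs the recent history of the signal, together with its conjugate, to trace a closed loop around zero. When the memory is as long as the observation interval, either no loop closes, or some moving average of the signal stays on a straight line. Appendix A.4 makes this precise. Lemma 2 hides the gradient during the second half of a run. In Appendix A.5, the initial transient hides it during the first half.

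## 4 Examples

Networks with at most three units show that the existing protocols do not approach (9).

**Proposition 1.** *The following bounds hold on $\mathcal N(r,\lambda,M)$.*

*(a) A protocol with gain $G$ that uses only real signals has $\varepsilon\ge[2(G+1)\cosh(G+1)]^{-1}$, whatever its duration.*

*(b) A protocol with signal $\rho e^{i\omega t}$ has $\varepsilon\ge\omega^2/(48\lambda^2+14\omega^2)$, whatever its readout.*

*(c) Let $G>1$ and $N\ge2$. Apply the nudges $b_k=(r/G)e^{2\pi ik/N}$, $0\le k<N$, in turn for time $T/N$ each, and let $q_k$ be the local signal at the end of step $k$. The estimator $\operatorname{Re}\frac1N\sum_kq_k/b_k$ of [2] has*

$$\varepsilon\ge\frac{4\exp\left(-\sqrt{\lambda T\log G}\right)}{(\lambda T)^2+4\pi^2}.$$

The proof is in Appendix A.6. Table 1 collects the consequences.

**Table 1.** Worst-case value of $\lambda T$ needed for bias $\varepsilon\to0$ at fixed gain $G>1$.

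| Protocol | $\lambda T$ |
|---|---|
| Any real signal | unattainable |
| Sinusoid, at least one period | $\Omega(\varepsilon^{-1/2})$ |
| $N$-point estimator, best $N$ | $\Omega(\log^2(1/\varepsilon))$ |
| Truncated pulse | at most $(2+\frac1{G-1})\log(G/\varepsilon)$ |
| Any protocol | more than $2\log(1/\varepsilon)$ |

## 5 Discussion

For networks with fading memory, the adiabatic limit in hEP can be removed by changing the teaching signal and its readout. The growing number of relaxations in the $N$-point estimator then drops to slightly more than two. It cannot drop below two, which is the time that classic EP spends on its free and nudged phases.

The results have several limits. They concern continuous-time dynamics, deterministic protocols and noise in the readout, and we report no training experiments. The radius allowed by (A2) may be smaller than the radius of static stability. Theorem 1(b) covers the latter, but only for sufficiently wide pulses.

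Theorem 3 is a worst-case statement. Its hard networks are long filter chains with a polynomial coupling to $\theta$, and they are ill-conditioned in Euclidean coordinates. The constant could be smaller for a fixed architecture, or for a network that starts at its free equilibrium.

Finally, $c_G$ and $\delta_G$ come from a compactness argument and are not explicit. We leave open whether $2+\frac1{G-1}$ is optimal for each fixed $G$.

## Appendix A: Theoretical proofs

### A.1 Complex analysis background

We use the following theorem of Stolzenberg and Alexander [15, 16]; see also [17, Chapter 3].

**Theorem A.** *Let $K\subset\mathbb C^d$ be compact and contained in a compact connected set of finite length. If the Čech cohomology group $\check H^1(K,\mathbb Z)$ vanishes, then holomorphic polynomials are dense in $C(K)$.*

It applies to a union of two Lipschitz arcs or points whose connected components are contractible. We need the following standard consequence of density.

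**Lemma 3.** *Let $K\subset\mathbb C^d$ be compact and invariant under conjugation, with polynomials dense in $C(K)$. For every nonzero $a\in\mathbb R^d$ and every $\eta>0$, there is a real polynomial with $a\cdot\nabla P(0)=1$ and $\sup_K|P|<\eta$.*

*Proof.* Suppose that no complex polynomial has these properties. Then $|a\cdot\nabla P(0)|\le\eta^{-1}\sup_K|P|$ for all $P$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\mu$ on $K$ with $a\cdot\nabla P(0)=\int P\,d\mu$.

Each measure $z_j^2\mu$ annihilates all polynomials, so it vanishes by density. Hence $\mu$ has no mass outside the origin. Taking $P=z_j$ gives $a_j=0$ for every $j$, a contradiction.

So a complex polynomial exists. Replace it by $\frac12\big(P(z)+\overline{P(\bar z)}\big)$. ∎

### A.2 Proof of Theorem 1(b)

The proof of part (a) used only the existence of the runs and a bound of the form (6). We establish both.

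Let $H_b$ be the Hessian at $\mathbf s^*_b$. By compactness there is $h>0$ with $\|e^{-hH_b}\|\le\frac14$ for all $|b|\le r$. This matrix is the derivative at $\mathbf s_b^*$ of the time-$h$ flow under the constant signal $b$.

Flows and their derivatives depend continuously on the initial state and on the signal in the uniform norm, uniformly in $b$. We can therefore choose $C$ and $\rho>0$, and then $\delta>0$, so that the following hold for every continuous signal on $[0,h]$ with $|\beta|\le r$ and $|\beta(u)-\beta(0)|\le\delta$.

1. On the closed ball of radius $\rho$ about $\mathbf s^*_{\beta(0)}$, the flow maps up to time $h$ exist and are $C$-Lipschitz. They take values in a fixed compact subset of the domain of $F$.
2. The time-$h$ map is $\frac12$-Lipschitz on this ball.
3. The solution started at $\mathbf s^*_{\beta(0)}$ is within $\rho/2$ of $\mathbf s^*_{\beta(u)}$ at each time $u\le h$.

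By 2 and 3, the time-$h$ map sends this ball into the corresponding ball about $\mathbf s^*_{\beta(h)}$.

Now $\beta_\tau(z)=\beta_1(z/\tau)$, and $\beta_1$ is uniformly continuous on the closed upper half-plane. For large $\tau$, every horizontal segment of length $h$ there gives a signal of the above kind. The same holds in the lower half-plane by symmetry. So all runs exist.

Let $L'\ge L$. Cut $[t-L',t-L]$ into an initial piece shorter than $h$, followed by pieces of length $h$. This shows that the longer run is within $\rho$ of $\mathbf s^*_{\beta_\tau(t-L)}$ at time $t-L$. From then on, the distance between the two runs at least halves in each time $h$. Since $\partial_\theta F$ is Lipschitz on compact sets, $|Q_{L'}(t)-Q_L(t)|\le C'2^{-L/h}$, uniformly in $t$. ∎

### A.3 Filter networks and the zero record

A *filter network* is a system

$$\dot x=-Jx+v\beta+v_0,\qquad q=R(x).$$

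Here $v$ and $v_0$ are real, $R$ is entire with real Taylor coefficients, and $J=U^{-1}\operatorname{diag}(\mu_i)U$ with $U$ real and all $\mu_i>0$. Such a system has the form (1). Put $\mathbf s=Ux$ and take, at $\theta=0$,

$$E=\tfrac12\sum_i\mu_is_i^2-(Uv_0)\cdot\mathbf s+\theta R(U^{-1}\mathbf s),\qquad\ell=-(Uv)\cdot\mathbf s.$$

Assumption (A1) holds, and (2) gives $g=\frac d{db}R(x^*_b)\big|_{b=0}$. Filter networks are preserved by rescaling time, $\beta$ and $q$. We therefore set $r=M=1$ from now on.

We use the two-point argument of optimal recovery [18]. Feed the identically zero record to a protocol. This fixes a signal $\beta$ and an estimate $\hat g$, even if the protocol is adaptive.

Drive a filter network of the class with this signal. The zero record has noise level $\sup|q|$ both for this network and for the one with $R$ replaced by $-R$. Their gradients are $g$ and $-g$, so (7) implies

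$$\varepsilon\ge|g|-G\sup_t|q(t)|.\tag{11}$$

### A.4 Proof of Lemma 2

It suffices to find real filters in $L^1(0,1)$. Approximating them in $L^1$ by smooth compactly supported filters changes $\Phi_t$ uniformly little, and changes the left side of (10) little. Rescaling $P$ then restores (10).

For given filters, write

$$x(t)=\big((k_j*\beta)(t)\big)_j,\qquad a=\Big(\int k_j\Big)_j,\qquad K=\{x(t),\ \overline{x(t)}:0\le t\le1\}.$$

By Lemma 3, we only need filters for which $a\ne0$ and Theorem A applies to $K$. For $t\in[0,1]$, let $\gamma_t\in L^\infty(0,1)$ be the history $\gamma_t(u)=\beta(t-u)$.

*Case 1: there are $t_1<t_2$ with $\operatorname{Re}\gamma_{t_1}=\operatorname{Re}\gamma_{t_2}$ or $\operatorname{Im}\gamma_{t_1}=\operatorname{Im}\gamma_{t_2}$.* Take the single filter $k=\mathbf 1_{[1-t_2,\,1-t_1]}$. Then $a=t_2-t_1\neq0$, and

$$x(t)=\int_{t-1+t_1}^{t-1+t_2}\beta(v)\,dv,\qquad x'(t)=(\gamma_{t_2}-\gamma_{t_1})(1-t)\quad\text{for a.e. }t\in[0,1].$$

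So $\operatorname{Re}x$ or $\operatorname{Im}x$ is constant on all of $[0,1]$. Thus $K$ consists of two segments, possibly degenerate, that are disjoint or collinear. Theorem A applies.

*Case 2: both $t\mapsto\operatorname{Re}\gamma_t$ and $t\mapsto\operatorname{Im}\gamma_t$ are injective.* We choose three filters that preserve both injectivities, by a random projection in the style of [19].

Take real functions $e_1,e_2,\ldots\in C_c^\infty(0,1)$ whose span is dense in $L^1$, with $\|e_i\|_\infty,\|e_i'\|_\infty\le2^{-i}$. For $j=1,2,3$, put $k_j=\sum_i\xi_{ji}e_i$, where the $\xi_{ji}$ are independent and uniform on $[-1,1]$. Each $x_j$ is then 1-Lipschitz. Also $a\ne0$ almost surely, because some $e_i$ has nonzero integral.

Fix $\alpha\in(0,1)$ and let $\Delta=\{(t,t')\in[0,1]^2:t'-t\ge\alpha\}$. The function

$$(t,t')\mapsto\max_i\left|\int e_i\operatorname{Re}(\gamma_t-\gamma_{t'})\right|$$

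is continuous and positive on $\Delta$, so it is at least some $c>0$. Fix a pair in $\Delta$, and condition on all coefficients except those with a maximizing index $i$. This gives

$$\Pr\big(|\operatorname{Re}x_j(t)-\operatorname{Re}x_j(t')|\le2\rho\text{ for }j=1,2,3\big)\le(2\rho/c)^3.$$

The set $\Delta$ has a $\rho$-net of $O(\rho^{-2})$ points in the maximum norm. If $\operatorname{Re}x(t)=\operatorname{Re}x(t')$ anywhere on $\Delta$, then the displayed event occurs at a net point. This has probability $O(\rho)$ for every $\rho$, and hence probability zero. Letting $\alpha\to0$ along a sequence shows that $\operatorname{Re}x$ is almost surely injective. The same argument applies to $\operatorname{Im}x$.

Fix filters with all these properties. Then $x$ and $\bar x$ trace Lipschitz arcs. If $x(t)=\overline{x(t')}$, injectivity of $\operatorname{Re}x$ gives $t=t'$, and so $\operatorname{Im}x(t)=0$. Injectivity of $\operatorname{Im}x$ allows at most one such $t$. The two arcs therefore meet in at most one point, and Theorem A applies. ∎

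### A.5 Proof of Theorem 3

Rescale the run to the time interval $[-1,1]$. The relaxation rate becomes $\Lambda=\lambda T/2$. Put $\eta=1/(4G)$.

*Step 1: finitely many tests suffice.* The unit ball of $L^\infty(-1,1)$ is compact and metrizable in the weak-$*$ topology. If $\beta_n\to\beta$ in this topology, then $k*\beta_n\to k*\beta$ pointwise for each filter of a test. The convergence is uniform because these functions share a Lipschitz constant.

Hence the set of signals with $\sup_{[0,1]}|\Phi_t[\beta]|<\eta$ is open for each test. By Lemma 2 these sets cover the ball. Fix a finite subcover. Its tests depend only on $G$.

Choose $\delta\in(0,\frac12)$ so that all their filters are supported in $[0,1-2\delta]$. The tests are then defined for $t\in[-2\delta,1]$ and are Lipschitz in $t$, uniformly in $\beta$. After decreasing $\delta$, every signal has a test in the finite family with

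$$|\Phi_t[\beta]|\le2\eta\qquad\text{for }-2\delta\le t\le1.\tag{12}$$

Fix such a test for the signal generated by the zero record.

*Step 2: the network.* For large $n$, set $m=\lceil(1-\delta)n\rceil$ and $\mu_i=n+i/n$. Consider the two chains

$$\dot x_i=\mu_i(x_{i-1}-x_i),\qquad\dot y_i=\mu_i(y_{i-1}-y_i),\qquad1\le i\le m,$$

with inputs $x_0=\beta$ and $y_0=1$. The first is a delay line and the second is a timer. Define

$$q=A\,y_m\,P(X_1,\dots,X_d),\qquad X_j=\sum_{i=1}^m\frac{k_j(i/n)}{\mu_i}\,x_i,$$

with $A>0$ chosen below. Each chain has a triangular matrix with distinct positive eigenvalues, so this is a filter network.

Let $D$ be the closed unit polydisc in $(x,y)$. It is invariant, since each coordinate relaxes towards a point of the unit disc. It contains the equilibria $x_i=b$, $y_i=1$.

We have $\sum_i|k_j(i/n)|/\mu_i\le\|k_j\|_\infty$. So $y_mP(X)$ is $B$-Lipschitz on $D$ in the maximum norm, where $B$ depends only on the finite family of tests.

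*Step 3: fading memory.* Let $S_0=0$, and let $S_i$ be the partial sums of independent exponential variables with rates $\mu_1,\dots,\mu_m$. For all $n$ large enough in terms of $\Lambda$, Markov's inequality gives

$$\Pr(S_m>u)\le(1-\Lambda/n)^{-m}e^{-\Lambda u}\le2e^{(1-\delta)\Lambda}e^{-\Lambda u}\qquad(u\ge0).\tag{13}$$

Take two solutions in $D$ with the same signal. After time $u$, their difference satisfies

$$\Delta x_i(u)=e^{-\mu_iu}\Delta x_i(0)+\int_0^u\mu_ie^{-\mu_iv}\Delta x_{i-1}(u-v)\,dv,\qquad\Delta x_0=0.$$

The functions $\Pr(S_i>u)$ satisfy the same recursion with initial values 1. By induction, $|\Delta x_i(u)|\le2\Pr(S_i>u)\le2\Pr(S_m>u)$, and likewise for $y_i$. By (13), assumption (A2) holds with $M=1$ if we set

$$A=\frac{e^{-(1-\delta)\Lambda}}{4B}.$$

*Step 4: the response is small.* Start both chains at zero at time $-1$. We have $\mathbb ES_i=i/n+O(1/n)$ and $\operatorname{Var}S_i\le1/n$. For $t\le-2\delta$, Chebyshev's inequality gives

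$$y_m(t)=\Pr(S_m\le t+1)\le\Pr(S_m\le1-2\delta)\to0\qquad(n\to\infty).$$

Since $P(X)$ is bounded independently of $n$, we get $q\to0$ uniformly on $[-1,-2\delta]$.

The impulse response of $x_i$ is the density of $S_i$, which equals $\mu_i\Pr(S_{i-1}\le u<S_i)$. Therefore

$$X_j(t)=\int_0^{t+1}k_j^{(n)}(u)\beta(t-u)\,du,\qquad k_j^{(n)}(u)=\sum_{i=1}^mk_j(i/n)\Pr(S_{i-1}\le u<S_i).$$

Extend $k_j$ by zero. If $u<1-\delta$, then with probability tending to one there is an index with $S_{i-1}\le u<S_i$, and $i/n\to u$ in probability. If $u\ge1-\delta$, the probability that there is such an index with $i/n\le1-2\delta$ tends to zero. In both cases $k_j^{(n)}(u)\to k_j(u)$.

Moreover, $|k_j^{(n)}(u)|\le\|k_j\|_\infty\Pr(S_m>u)$. By (13) and dominated convergence, $k_j^{(n)}\to k_j$ in $L^1(0,\infty)$. Hence $X_j\to k_j*\beta$ uniformly on $[-2\delta,1]$. Using (12) and $|y_m|\le1$, we obtain

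$$\limsup_{n\to\infty}\ \sup_{[-1,1]}|q|\le2\eta A.$$

*Step 5: the gradient is not small.* At equilibrium, $y_m=1$ and $X_j=b\sum_ik_j(i/n)/\mu_i$. These sums converge to $\int k_j$, so $g\to A$ by (10). Letting $n\to\infty$ in (11) gives

$$\varepsilon\ge A(1-2G\eta)=\frac{1}{8B}\,e^{-(1-\delta)\lambda T/2}.$$

Both $B$ and $\delta$ depend only on $G$. ∎

### A.6 Proof of Proposition 1

In each example, $D$ is the closed unit polydisc.

*(a)* Put $\kappa=G+1$ and $A=(2\kappa\cosh\kappa)^{-1}$. Take $\dot x=\lambda(\beta-x)$ and $q=A\sin\kappa x$. Assumption (A2) holds because $|\cos\kappa x|\le\cosh\kappa$ on $D$. The gradient is $A\kappa$. Starting from $x=0$, real signals give $|q|\le A$. So (11) gives $\varepsilon\ge A$.

*(b)* Put $w=\omega/\lambda$. Take $\dot x_j=j\lambda(\beta-x_j)$ for $j=1,2,3$, and

$$q=\frac{3(1+w^2)x_1-3(4+w^2)x_2+(9+w^2)x_3}{48+14w^2}.$$

The absolute values of the coefficients sum to $\frac12$, so (A2) holds. In units of $\lambda$, the transfer function is a multiple of $(p^2+w^2)/[(p+1)(p+2)(p+3)]$. Hence $q\equiv0$ on the periodic solution $x_j=j\beta/(j+iw)$, which lies in $D$. The gradient is $w^2/(48+14w^2)$, and (11) applies.

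*(c)* First take $\dot x=\lambda(\beta-x)$ and $q=x/2$, so that $g=\frac12$. Put $a=e^{-\lambda T/N}$ and $\alpha=2\pi/N$. On the periodic solution, step $k$ ends at $x=\chi b_k$, where $\chi=(1-a)/(1-ae^{-i\alpha})$. The error is

$$\frac{1-\operatorname{Re}\chi}{2}=\frac{a(1+a)(1-\cos\alpha)}{2\left[(1-a)^2+2a(1-\cos\alpha)\right]}\ge\frac{4e^{-\lambda T/N}}{(\lambda T)^2+4\pi^2}.$$

Here we used $8/N^2\le1-\cos\alpha\le2\pi^2/N^2$ and $1-a\le\lambda T/N$.

Next take $\dot x=\mu(\beta-x)$ and $q=x^{N+1}/4$, so that $g=0$. For large $\mu$, assumption (A2) holds because

$$|q_1(t)-q_2(t)|\le\tfrac12\min\{1,(N+1)e^{-\mu t}\}\le\tfrac12(N+1)^{\lambda/\mu}e^{-\lambda t}\le e^{-\lambda t}.$$

As $\mu\to\infty$ the estimate tends to $G^{-N}/4$, so $\varepsilon\ge G^{-N}/4$.

The claim follows from these two bounds, since $\min\{\lambda T/N,\ N\log G\}\le\sqrt{\lambda T\log G}$. ∎
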